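# Optimal Causal Graphs for Lossy Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

A lossy abstraction merges low-level values that have different effects, so a high-level intervention has no meaning until it is translated into a low-level one. Xia and Bareinboim (2025) fix one translation and describe its constraints with the partially projected C-DAG. We determine the best graph over all translations. For interventional reasoning there is a unique smallest graph that can be guaranteed. It is contained in the partially projected C-DAG, and it can have no bidirected edges where that graph has quadratically many. For counterfactual reasoning there is also a unique smallest graph, and it can contain edges that the partially projected C-DAG misses. One explicit construction attains both graphs, under arbitrary unobserved confounding. The resulting identification criterion is strictly stronger than the earlier one. Outside one explicit graphical configuration, its failure implies that no translation makes the effect identifiable from high-level data.

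## 1 Introduction

Causal questions are usually asked in coarse terms. We ask about a drug without naming its formulation, and about the content of an image without listing its pixels. The mechanisms that produce the data respond to the omitted details. A theory of abstraction has to say which causal conclusions survive the omission.

Structural causal models (SCMs) make the question precise (Pearl, 2000). An SCM determines observational ($\mathcal L_1$), interventional ($\mathcal L_2$) and counterfactual ($\mathcal L_3$) distributions. Its graph records the constraints that link these layers, so every unnecessary edge discards a constraint.

Abstraction theory compares a low-level SCM with a high-level one through a map $\tau$ on values (Rubenstein et al., 2017; Beckers and Halpern, 2019). The abstract invariance condition (AIC) asks that merged values act alike downstream. When it holds, the cluster diagram, or C-DAG, is a valid high-level graph (Anand et al., 2023; Xia and Bareinboim, 2024). For the case where it fails, Xia and Bareinboim (2025), cited below as XB, translate high-level interventions into particular soft interventions and enlarge the C-DAG to the *partially projected C-DAG* $\mathcal G^\dagger$. Their main graphical result (XB, Thm. 2) states that $\mathcal G^\dagger$ is sufficient and necessary for that translation. It has since been applied to diffusion models (Rahman et al., 2026).

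The translation, however, is a choice. Some edges of $\mathcal G^\dagger$ are forced by the loss of information, while others could be due to that choice. This paper separates the two kinds exactly.

In Sec. 2 we construct the *balanced abstraction*, which matches the low-level model on all counterfactuals (Thm. 1). In Sec. 3 we find its interventional and counterfactual graphs and prove that no translation can guarantee smaller ones (Thm. 2). This sharpens XB's theorem on $\mathcal L_2$ and corrects it on $\mathcal L_3$. We then treat identification (Thm. 3). Sec. 4 applies the results to sequential generative models. Proofs are in App. A, and App. C credits the ideas we build on.

### 1.1 Preliminaries

All SCMs are recursive and have finite endogenous domains. We substitute away unclustered variables and solve the equations inside each cluster, so that each cluster is a single variable. The low-level model $\mathcal M_L$ then has equations
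$$c_A=f_A(c_{\mathrm{pa}(A)},U_A),\qquad A\in\mathbf V,$$
where parents are taken in the C-DAG $\mathcal G$, an acyclic graph with directed and bidirected edges.

Two vertex sets *touch* if they intersect or a bidirected edge of $\mathcal G$ joins them. We assume that $U_{\mathbf S}$ and $U_{\mathbf T}$ are independent whenever $\mathbf S$ and $\mathbf T$ do not touch. This holds, for example, when the bidirected edges come from independent latent variables.

A constructive abstraction function $\tau$ consists of one surjection $\tau_A$ per cluster. We call $\tau_A(c_A)$ the *label* of $c_A$. A high-level model is an SCM on the labels. In such a model, $H^{\mathbf x}$ denotes the solution under $do(\mathbf X=\mathbf x)$. For a label vector $h$, the *response* $W_A(h)$ is the value of $A$ when all other variables are set to $h$. It does not depend on $h_A$, and
$$H^{\mathbf x}=h\iff h_{\mathbf X}=\mathbf x\ \text{ and }\ W_A(h)=h_A\text{ for all }A\notin\mathbf X.\tag{1}$$

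**Definition 1 (Leak Cover).** For $\Lambda\subseteq\mathbf V$, let $\pi_A$ be the identity if $A\in\Lambda$, and $\tau_A$ otherwise. The set $\Lambda$ is a *leak cover* if there are functions $\varphi_B$ with
$$\pi_B\big(f_B(c_{\mathrm{pa}(B)},u)\big)=\varphi_B\big((\pi_A(c_A))_{A\in\mathrm{pa}(B)},u\big)\quad\text{for all }B.$$
We write $\Omega(\mathcal G,\Lambda)$ for the class of pairs $(\mathcal M_L,\tau)$ as above that have leak cover $\Lambda$. ∎

Thus $\Lambda$ lists the clusters whose discarded detail may matter. The choice $\Lambda=\emptyset$ is the AIC, and $\Lambda=\mathbf V$ is always allowed. A leak cover contains XB's *AIC violators*, the clusters whose detail can change the label of a child. It also contains the clusters that pass their detail on to its members. Leaving those out is unsound even on $\mathcal L_1$ (Ex. 4).

A *district* is a connected component under bidirected edges. We use the following classical result.

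**Fact 1** (Tian and Pearl, 2002; Huang and Valtorta, 2006; Shpitser and Pearl, 2006; see Kivva et al., 2022, on positivity). *Let $\Gamma$ be an acyclic mixed graph and let $\mathbf X,\mathbf Y$ be disjoint. Let $\mathbf D$ consist of $\mathbf Y$ and its ancestors in $\Gamma[\mathbf V\setminus\mathbf X]$. A hedge is a pair $\mathbf S\subsetneq\mathbf E$ such that $\mathbf S$ is a district of $\Gamma[\mathbf D]$, the graph $\Gamma[\mathbf E]$ has one district, and every vertex of $\mathbf E$ has a directed path to $\mathbf S$ inside $\mathbf E$.*

*The effect $P(\mathbf y\mid do(\mathbf x))$ is identifiable (ID) in $\Gamma$ if and only if there is no hedge. If there is one, two SCMs over $\Gamma$ share a strictly positive observational distribution and disagree on the effect for some $\mathbf x,\mathbf y$. They can be taken with all domains finite, independent private noises, and one independent latent variable per bidirected edge.* ∎

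## 2 Abstractions under Arbitrary Translations

We use one example throughout.

**Example 1.** A patient attends one of two equally likely clinics $U\in\{0,1\}$, and $Z=U$ is the postcode. The treatment $X$ is one of two formulations $a_0,a_1$ of a drug, or a placebo $b$. The probabilities of $(a_0,a_1,b)$ are $(0.6,0.2,0.2)$ when $U=0$ and $(0.1,0.1,0.8)$ when $U=1$. Recovery $Y$ is $0$ under $a_0$, is $1$ under $a_1$, and is a fair coin under $b$. The graph is $Z\leftrightarrow X\to Y$. Both formulations receive the label "drug", and $\Lambda=\{X\}$.

One reading of $do(\text{drug})$ draws a fresh formulation for every patient, in the proportions used by that patient's clinic. Some patients who took the drug and did not recover would then have recovered "had they taken the drug". By (1), no SCM on the labels allows this. ∎

To compare all possible readings, we define them as broadly as we can.

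**Definition 2 (Translation and Abstraction).** A *translation* assigns a random low-level state $C^{\mathbf x}$ to each high-level intervention $\mathbf x$, including the empty one. These states are defined on a common probability space with $U$ and satisfy
$$\tau_A(C^{\mathbf x}_A)=x_A\quad(A\in\mathbf X),\qquad C^{\mathbf x}_A=f_A(C^{\mathbf x}_{\mathrm{pa}(A)},U_A)\quad(A\notin\mathbf X).$$
A high-level SCM is an *$\mathcal L_2$-abstraction* if, for some translation, $H^{\mathbf x}$ and $\tau(C^{\mathbf x})$ have the same law for each $\mathbf x$. It is an *$\mathcal L_3$-abstraction* if the two families have the same joint law. ∎

A translation only has to produce the requested labels and leave the other mechanisms alone. It may use extra randomness, the exogenous variables, and full knowledge of $\mathcal M_L$. Hard interventions and XB's soft interventions are special cases.

### 2.1 Balanced Abstractions

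Ex. 1 suggests leaving a unit alone when it already has the requested label. XB (App. B.1) set this option aside because consulting the natural value appears to confound a variable with its children. We prevent that by giving the remaining units values with the same distribution as those that were left alone.

A *$\Lambda$-path* is a path in $\mathcal G$, with no repeated vertex, whose interior vertices all lie in $\Lambda$. Let $\mathrm{Pa}^\flat(B)$ be the set of vertices $A\neq B$ with a directed $\Lambda$-path to $B$.

> **Algorithm 1 (Balanced abstraction).** For each $A$ in topological order, and each label vector $h$:
>
> 1. Set $N_A(h)=\varphi_A\big((O_P(h))_{P\in\mathrm{pa}(A)},U_A\big)$.
> 2. If $A\notin\Lambda$, set $W_A(h)=N_A(h)$ and $O_A(h)=h_A$.
> 3. If $A\in\Lambda$, set $W_A(h)=\tau_A(N_A(h))$. Introduce a *spare* $\tilde N_A(h)$ with the law of $N_A(h)$ given $W_A(h)=h_A$. If that event has probability zero, use a fixed value with label $h_A$. Set
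> $$O_A(h)=\begin{cases}N_A(h)&\text{if }W_A(h)=h_A,\\ \tilde N_A(h)&\text{otherwise.}\end{cases}$$
>
> Vectors $h$ that agree on $\{A\}\cup\mathrm{Pa}^\flat(A)$ share one spare. Distinct spares are independent of each other and of $U$.
>
> **Return** the SCM $\mathcal M_H$ with equations $h_A=W_A(h)$, whose exogenous variables are $U$ and the spares.

Here $N_A$ is the natural value of $A$, and $O_A$ is the value delivered to its children. By induction, $N_A(h)$ depends on $h$ only through $\mathrm{Pa}^\flat(A)$. Hence the sharing of spares is well defined, and $\mathcal M_H$ is recursive with responses $W_A(h)$.

The corresponding *balanced translation* evaluates $\mathcal M_L$ in topological order. An intervened cluster keeps its natural value if that value has the requested label. Otherwise it takes the spare indexed by the requested label and the current labels of $\mathrm{Pa}^\flat(A)$. Outside $\Lambda$, any fixed value with the requested label serves as the spare.

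**Theorem 1 (Exact Abstraction).** *For every pair in $\Omega(\mathcal G,\Lambda)$, the balanced translation satisfies $\tau(C^{\mathbf x})=H^{\mathbf x}$ for all $\mathbf x$ and all values of the exogenous variables. In particular, $\mathcal M_H$ is an $\mathcal L_3$-abstraction.* ∎

If $A\in\Lambda$ has no bidirected edge and no parent in $\Lambda$, its spare follows the law of $A$ given its own label and its parents' labels. This is the distribution XB use in that case.

**Example 2.** In Ex. 1, $P(a_0)=0.35$ and $P(a_1)=0.15$. Under $do(\text{drug})$, treated patients keep their formulation, and the others receive $a_1$ with probability $0.3$. Both groups then recover at rate $0.3$. Therefore $P(Y=1\mid do(\text{drug}))=P(Y=1\mid\text{drug})$. ∎

## 3 Balanced Abstraction Inference

A graph can constrain one intervention at a time, or all interventions jointly.

**Definition 3 (Valid Graph).** A graph $\Gamma$ on $\mathbf V$ is *single-world valid* for a high-level SCM if the following hold.

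- **(Exclusion)** $W_A(h)=W_A(h')$ almost surely whenever $h$ and $h'$ agree on the parents of $A$ in $\Gamma$.
- **(Independence)** If $\mathbf S,\mathbf T$ are disjoint and no bidirected edge of $\Gamma$ joins them, then $W_{\mathbf S}(h)$ and $W_{\mathbf T}(h)$ are independent for each $h$.

It is *cross-world valid* if, in addition, the whole arrays $(W_{\mathbf S}(h))_h$ and $(W_{\mathbf T}(h))_h$ are independent for all such $\mathbf S,\mathbf T$. ∎

Single-world validity is enough for identifying causal effects (Thm. 3). Cross-world validity is the counterfactual Bayesian network property of Correa and Bareinboim (2024), which XB use to formalize sufficiency.

XB obtain $\mathcal G^\dagger$ by closing $\mathcal G$ under three rules, which we apply at each $X\in\Lambda$:

1. $Z\to X\to Y$ adds $Z\to Y$.
2. $Z\leftrightarrow X\to Y$ adds $Z\leftrightarrow Y$ and $X\leftrightarrow Y$.
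3. $Z\leftarrow X\to Y$ adds $Z\leftrightarrow Y$.

Our graphs are defined by paths. A path is *confounding* if it has no collider and has an arrowhead at both endpoints. It consists of two directed branches that start at a common fork or at the two ends of a bidirected edge.

**Definition 4 (Reduced C-DAGs).** The graph $\mathcal G^\flat$ has the edge $A\to B$ when $A\in\mathrm{Pa}^\flat(B)$. It has the edge $A\leftrightarrow B$ when a confounding $\Lambda$-path joins $A$ and $B$.

The graph $\mathcal G^\sharp$ is obtained from $\mathcal G^\flat$ by adding $A\leftrightarrow B$ for each edge $A\to B$ of $\mathcal G^\flat$ such that $A$ lies in $\Lambda$ and has a parent. ∎

Both graphs can be computed with $O(|\mathbf V|^2)$ graph searches (Lemma 1). The following is our main result.

**Theorem 2 (Sufficiency and Necessity over All Translations).**

1. *(Sufficiency) For every pair in $\Omega(\mathcal G,\Lambda)$, the graph $\mathcal G^\flat$ is single-world valid for the balanced abstraction, and $\mathcal G^\sharp$ is cross-world valid for it.*
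2. *(Necessity) Fix any $\tau$ that gives each cluster at least two labels and is non-injective on each cluster in $\Lambda$. For each edge $e$ of $\mathcal G^\flat$ there is a pair $(\mathcal M_L,\tau)\in\Omega(\mathcal G,\Lambda)$ such that no graph omitting $e$ is single-world valid for any $\mathcal L_2$-abstraction of it. The same holds for $\mathcal G^\sharp$, cross-world validity and $\mathcal L_3$-abstractions.*

*The models in part 2 can be chosen with strictly positive observational distributions, and with AIC violators exactly the members of $\Lambda$ that have a child.* ∎

So $\mathcal G^\flat$ and $\mathcal G^\sharp$ are the unique smallest graphs that can be guaranteed from $\mathcal G$ and $\Lambda$. A single translation removes all the avoidable edges at once, on both layers.

**Proposition 1 (Comparison with $\mathcal G^\dagger$).**

1. *$\mathcal G^\flat$ is a subgraph of $\mathcal G^\dagger$, with the same directed edges.*
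2. *For the chain $X_1\to\dots\to X_n$ with $\Lambda=\{X_1,\dots,X_{n-1}\}$, the graph $\mathcal G^\dagger$ has $X_i\leftrightarrow X_j$ for all $2\le i<j\le n$. The graph $\mathcal G^\flat$ has no bidirected edge.*
3. *There is a model on $Z\to X\to Y$, with leak cover and violator set $\{X\}$, such that $\mathcal G^\dagger$ is not cross-world valid for any $\mathcal L_3$-abstraction.* ∎

By part 3, Thm. 1 of XB and the sufficiency half of their Thm. 2 cannot both hold on $\mathcal L_3$ as stated. By part 1, the interventional formulas derived from $\mathcal G^\dagger$ with a leak cover are correct for the balanced abstraction.

We now turn to identification from the observational distribution of the labels. Let $\mathbf D$ consist of $\mathbf Y$ and its ancestors in $\mathcal G^\flat[\mathbf V\setminus\mathbf X]$. Call the effect $P(\mathbf y\mid do(\mathbf x))$ *exceptional* if some $X\in\mathbf X\cap\Lambda$ has edges $X\to C$ and $X\leftrightarrow C'$ in $\mathcal G^\flat$, where $C\neq C'$ lie in one district of $\mathcal G^\flat[\mathbf D]$.

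**Theorem 3 (Abstract Identification).**

1. *If $P(\mathbf y\mid do(\mathbf x))$ is ID in $\mathcal G^\flat$, the classical formula gives its value in the balanced abstraction of every pair in $\Omega(\mathcal G,\Lambda)$ with a positive label distribution.*
2. *If it is not ID in $\mathcal G^\flat$, there are two pairs in $\Omega(\mathcal G,\Lambda)$, with the same $\tau$ and the same positive label distribution, that have $\mathcal L_3$-abstractions disagreeing on it. The graph $\mathcal G^\flat$ is cross-world valid for both abstractions.*
3. *If it is neither ID in $\mathcal G^\flat$ nor exceptional, there are two pairs with the same $\tau$ and the same positive label distribution such that every $\mathcal L_2$-abstraction of the first disagrees on it with every $\mathcal L_2$-abstraction of the second.* ∎

Parts 1 and 2 give the counterpart of XB's Thm. 3 for effects and observational data, with the smaller graph. Every effect that is ID in $\mathcal G^\dagger$ is ID in $\mathcal G^\flat$. Part 3 rules out every other translation, whether or not it is analysed with a graph. It applies whenever $\mathbf X\cap\Lambda=\emptyset$ or $\mathcal G^\flat[\mathbf D]$ has no bidirected edge. In particular, it covers all controlled direct effects $P(y\mid do(\mathbf v\setminus y))$.

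**Example 3.** In Ex. 1, $\mathcal G^\dagger$ contains both $X\to Y$ and $X\leftrightarrow Y$, so it does not identify the effect of the drug. The graphs $\mathcal G^\flat$ and $\mathcal G^\sharp$ coincide and have only the edges $X\to Y$, $Z\leftrightarrow X$ and $Z\leftrightarrow Y$. They give $P(y\mid do(x))=P(y\mid x)$, as in Ex. 2. ∎

## 4 Application

Rahman et al. (2026) abstract a diffusion sampler. Its states form a chain $X_1\to\dots\to X_n$, and a guidance scale $Z\notin\Lambda$ enters every step. Their partially projected C-DAG confounds every pair of states after the first, while the autoregressive model they fit has no confounding. They note that the two may therefore disagree about interventions on intermediate states.

For finitely many labels, our results remove this mismatch. No vertex of $\Lambda$ has two children in $\mathcal G$, and $\mathcal G$ has no bidirected edge, so $\mathcal G^\flat$ has none either. If the label distribution is positive, then for any set $\mathbf X$ of states and any $h$ extending $\mathbf x$,
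$$P(h_1,\dots,h_n\mid do(z,\mathbf x))=\prod_{i:\,X_i\notin\mathbf X}P(h_i\mid z,h_1,\dots,h_{i-1}).$$
A correctly fitted autoregressive model is thus an exact $\mathcal L_2$-abstraction.

The translation is also explicit. By induction along the chain, the spare for $X_i$ has the filtering distribution $P(X_i\mid z,h_1,\dots,h_i)$. To impose a label on a state that lacks it, one copies that state from an independent run with the same guidance scale and the required label history.

## 5 Conclusion

We found the smallest interventional and counterfactual graphs that can be guaranteed for a lossy abstraction (Def. 4, Thm. 2). Both are attained by keeping natural values where possible and matching their distribution elsewhere (Alg. 1, Thm. 1). The interventional graph identifies strictly more effects than the partially projected C-DAG. For non-exceptional effects, it identifies everything that any translation could (Thm. 3).

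## A Proofs

### A.1 Proofs of Sec. 2

**Proof of Theorem 1.** The balanced translation satisfies Def. 2 by construction. Fix $\mathbf x$ and the values of $U$ and of all spares, and put $h=\tau(C^{\mathbf x})$. We show in topological order that $\pi_A(C_A^{\mathbf x})=O_A(h)$.

Let $n=f_A(C^{\mathbf x}_{\mathrm{pa}(A)},U_A)$. By Def. 1 and the induction hypothesis, $\pi_A(n)=N_A(h)$, so $n$ has label $W_A(h)$. There are three cases.

- If $A\notin\Lambda$, both sides of the claim equal $h_A$.
- If $A\in\Lambda$ and $n$ is kept, then $W_A(h)=h_A$, and both sides equal $N_A(h)$.
- If $A\in\Lambda$ and $n$ is replaced, then $W_A(h)\neq x_A=h_A$, and both sides equal $\tilde N_A(h)$.

Every $A\notin\mathbf X$ keeps its natural value, so $W_A(h)=h_A$ for these $A$. Also $h_{\mathbf X}=\mathbf x$. By (1), $h=H^{\mathbf x}$. ∎

### A.2 Proofs of Sec. 3

For $A\in\mathbf K\subseteq\mathbf V$, the *region* $R_{\mathbf K}(A)$ consists of $A$ and every vertex that has a directed path to $A$ in $\mathcal G$ on which all vertices except $A$ lie in $\Lambda\setminus\mathbf K$.

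**Lemma 1.** *The edge $A\leftrightarrow B$ is in $\mathcal G^\flat$ if and only if $R_{\{A,B\}}(A)$ and $R_{\{A,B\}}(B)$ touch.*

*Proof.* The two branches of a confounding $\Lambda$-path lie in the two regions, which therefore touch.

Conversely, suppose the regions intersect, and take their topologically last common vertex. It is neither $A$ nor $B$. Its paths to $A$ and to $B$ within the two regions meet nowhere else, so they form a confounding $\Lambda$-path. If the regions are disjoint and joined by a bidirected edge, extend that edge by paths to $A$ and $B$ within the regions. ∎

**Lemma 2 (Balance).** *For $A\in\Lambda$ and each $h$, the variables $W_A(h)$ and $O_A(h)$ are independent. If $A$ has no parent, the arrays $(W_A(h))_h$ and $(O_A(h))_h$ are independent.*

*Proof.* Let $\kappa$ be the law of $\tilde N_A(h)$. This spare is independent of $N_A(h)$, which involves only $U$ and earlier spares. Given $W_A(h)=h_A$, the delivered value is $N_A(h)$, whose conditional law is $\kappa$. Given any other value of $W_A(h)$, it is the spare, whose conditional law is again $\kappa$.

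If $A$ has no parent, then $N_A$ and $W_A$ do not depend on $h$, and $O_A(h)$ depends only on $b=h_A$. Let $\kappa_b$ be the law of the spare for label $b$. For values $c_b$ with label $b$,
$$P\big(W_A=a,\ O_A(b)=c_b\ \forall b\big)=P(N_A=c_a)\prod_{b\ne a}\kappa_b(c_b)=P(W_A=a)\prod_b\kappa_b(c_b).\qquad∎$$

**Proof of Theorem 2, sufficiency.** Exclusion was noted after Alg. 1. For independence, let $\mathbf S,\mathbf T$ be disjoint with no bidirected edge of $\mathcal G^\flat$ between them, and call them the two *sides*. We will show that information crosses between the sides only at the roots of isolated trees, where Lemma 2 makes it harmless.

Fix $h$ and drop it from the notation. Put $\mathbf K=\mathbf S\cup\mathbf T$ and $R=R_{\mathbf K}$. Let $\xi_A$ consist of $U_A$ and all spares of $A$. For vertex sets that pairwise do not touch, the corresponding collections of $\xi$'s are mutually independent.

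For $D,A\in\mathbf K$, say that $D$ *feeds* $A$, written $D\Rightarrow A$, if $D\in\Lambda$ and $D$ has a child in $R(A)$. Feeding follows the topological order. A parent of a vertex of $R(A)$ either lies in $R(A)$, or feeds $A$, or lies outside $\Lambda$ and delivers a constant. Hence
$$(W_A,O_A)\text{ is a function of }\xi_{R(A)}\text{ and }(O_D)_{D\Rightarrow A}.\tag{2}$$

*Step 1: a source of bidirected edges.* Let $D_0\Rightarrow\dots\Rightarrow D_k$ with $k\ge0$, and let $C\in\mathbf K$ lie off this chain. Suppose that $R(C)$ touches $R(D_0)$, or that $k\ge1$ and $D_0\Rightarrow C$. We claim that $C\leftrightarrow D_k$ is in $\mathcal G^\flat$.

Indeed, $R(D_0)\subseteq R_{\{C,D_k\}}(D_k)$ and $R(C)\subseteq R_{\{C,D_k\}}(C)$. In the second case, $D_0$ belongs to both larger regions. So the larger regions touch in either case, and Lemma 1 applies. Taking $k=0$ shows that regions from opposite sides never touch.

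*Step 2: isolated trees.* Call $A\in\mathbf K$ a *gate* if it feeds some $B$ on the other side. For $D\in\mathbf K$, let $\mathcal T(D)$ consist of $D$ and all vertices with a feeding chain to $D$. For a gate $A$ we claim:

- (a) $A$ feeds no vertex on its own side.
- (b) For $D\in\mathcal T(A)$, the region $R(D)$ touches no $R(C)$ with $C\in\mathbf K\setminus\{D\}$.
- (c) Each $D\in\mathcal T(A)\setminus\{A\}$ feeds exactly one vertex.

If $A$ fed a vertex $C$ on its own side, Step 1 applied to $A\Rightarrow B$ would give an edge $C\leftrightarrow B$ between the sides. This proves (a).

For (b) and (c), take a shortest chain $D=D_0\Rightarrow\dots\Rightarrow D_k=A$ and induct on $k$. Suppose that $R(C)$ touches $R(D)$ with $C\ne D$, or that $k\ge1$ and $D\Rightarrow C$ with $C\neq D_1$. Then $C$ lies off the chain: in the first case by (b) for $D_1,\dots,D_k$, and in the second because the chain is shortest.

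Step 1 gives $C\leftrightarrow A$. So $C$ is on the side of $A$, and in particular $C\neq B$. Step 1 applied to the chain extended to $B$ then gives $C\leftrightarrow B$, an edge between the sides. This contradiction proves (b) and (c).

Call a gate a *root* if it lies in $\mathcal T(A')$ for no other gate $A'$. Every gate lies in the tree of some root. The trees of distinct roots are disjoint. Otherwise, following the unique feeds from a common vertex would lead to one root while staying inside the tree of the other.

Let $\mathbf F$ be the union of these trees, and put $\mathbf S_0=\mathbf S\setminus\mathbf F$ and $\mathbf T_0=\mathbf T\setminus\mathbf F$. Write $R(\mathbf S_0)$ and $R(\mathbf T_0)$ for the unions of their regions. By (b) and Step 1, the blocks
$$\xi_{R(D)}\ \ (D\in\mathbf F),\qquad \xi_{R(\mathbf S_0)},\qquad \xi_{R(\mathbf T_0)}$$
are mutually independent.

*Step 3: independence inside a tree.* We show by induction that, for $D\in\mathbf F$, the variables $W_E$ with $E\in\mathcal T(D)$, together with $O_D$, are mutually independent functions of the blocks of $\mathcal T(D)$.

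Let $E_1,\dots,E_r$ be the vertices that feed $D$. Their trees are disjoint by (c). By the induction hypothesis, the responses in these trees, the values $O_{E_i}$ and the block $\xi_{R(D)}$ are mutually independent. By (2), the pair $(W_D,O_D)$ is a function of the $O_{E_i}$ and $\xi_{R(D)}$, so it is independent of those responses. Its two entries are independent by Lemma 2, since $\mathbf F\subseteq\Lambda$. This completes the induction.

*Step 4: conclusion.* By Steps 2 and 3, the following are mutually independent:
$$W_D\ \ (D\in\mathbf F),\qquad O_A\ \ (A\text{ a root}),\qquad \xi_{R(\mathbf S_0)},\qquad \xi_{R(\mathbf T_0)}.\tag{3}$$
Consider a vertex that feeds a member of $\mathbf S_0$. If it lies outside $\mathbf F$, it is not a gate, so it lies in $\mathbf S_0$. If it lies in $\mathbf F$, it is a root by (c), and it lies in $\mathbf T$ by (a).

By (2), $W_{\mathbf S_0}$ is therefore a function of $\xi_{R(\mathbf S_0)}$ and the values $O_A$ of the roots in $\mathbf T$. Symmetrically, $W_{\mathbf T_0}$ is a function of $\xi_{R(\mathbf T_0)}$ and the values $O_A$ of the roots in $\mathbf S$. So $W_{\mathbf S}$ and $W_{\mathbf T}$ are functions of disjoint parts of (3), and they are independent.

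*Step 5: the cross-world case.* Suppose no bidirected edge of $\mathcal G^\sharp$ joins the sides, and let $W_A$ and $O_A$ now denote whole arrays indexed by $h$. Statement (2) still holds, and so do Steps 1 and 2, because $\mathcal G^\flat\subseteq\mathcal G^\sharp$.

If a gate $A$ feeds $B$ on the other side, then $A\to B$ is in $\mathcal G^\flat$ while $A\leftrightarrow B$ is not in $\mathcal G^\sharp$. So $A$ has no parent, and $\mathcal T(A)=\{A\}$. Step 3 then follows from the second part of Lemma 2, and Step 4 is unchanged. ∎

**Proof of Theorem 2, necessity.** Name two labels of each cluster $0$ and $1$, in such a way that each $A\in\Lambda$ has two values $a^0,a^1$ with label $0$. A vertex of $\Lambda$ *carries* a bit $i$ if it takes the value $a^i$. A vertex *shows* $i$ if it takes a designated value with label $i$. For $A\in\Lambda$, the designated value with label $0$ is $a^0$.

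For each edge we specify a base model, in which all vertices not mentioned show $0$. Only vertices of $\Lambda$ are read beyond their labels, so $\Lambda$ is a leak cover. Below, $\beta$ is a fair exogenous bit and $\mathbf 0$ is the all-zero label vector.

We then perturb the base model. Independently for each vertex, with probability $1/(10|\mathbf V|)$, its mechanism is replaced by a uniformly random function of the $\pi$-values of its parents. The result lies in $\Omega(\mathcal G,\Lambda)$, has a positive observational distribution, and has the stated violators. With probability at least $0.9$, independently of $\beta$, no mechanism is replaced. The label vectors described below occur on this event under every translation.

*Case 1: $A\to B$ in $\mathcal G^\flat$.* Along a directed $\Lambda$-path, let the interior vertices carry the label of $A$, and let $B$ show it. (Labels other than $1$ count as $0$.) Under $do(A=i)$, the label vector $h^i$ has $i$ at $A$ and $B$, and $0$ elsewhere.

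By (1), every $\mathcal L_2$-abstraction has $P(W_B(h^i)=i)\ge0.9$ for $i=0,1$. The vectors $h^0$ and $h^1$ agree outside $\{A,B\}$. So exclusion fails unless $A$ is a parent of $B$.

*Case 2: $A\leftrightarrow B$ in $\mathcal G^\flat$.* Take a confounding $\Lambda$-path. Give $\beta$ to its fork, or to both ends of its bidirected edge. Let the interior vertices carry $\beta$, and let $A$ and $B$ show it. No vertex reads $A$ or $B$.

Apply (1) under no intervention, under $do(B=0)$, and under $do(A=0)$. In every $\mathcal L_2$-abstraction this gives
$$P\big(W_A(\mathbf 0)=W_B(\mathbf 0)=0\big)\ge0.45,\qquad P\big(W_A(\mathbf 0)=1\big)\ge0.45,\qquad P\big(W_B(\mathbf 0)=1\big)\ge0.45.$$
Since $0.45>0.55^2$, the two responses are dependent, and the edge is required.

*Case 3: $A\leftrightarrow B$ added in $\mathcal G^\sharp$.* Here $A\in\Lambda$ has a parent $Z$ in $\mathcal G$ and a directed $\Lambda$-path to $B$. Let $A$ show $\beta$ when $Z$ has label $0$, and carry $\beta$ otherwise. Let the interior of the path carry the indicator of $A=a^1$, and let $B$ show that indicator.

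Under $do(Z=0)$, the label of $A$ is $\beta$ and all other labels are $0$. Under $do(Z=1)$, the label of $B$ is $\beta$ and all labels outside $\{Z,B\}$ are $0$. Let $h'$ be $1$ at $Z$ and $0$ elsewhere. By (1), every $\mathcal L_3$-abstraction has
$$P\big(W_A(\mathbf 0)=W_B(h')=i\big)\ge0.45\qquad(i=0,1).$$
So the arrays of $A$ and $B$ are dependent.

Cases 1 and 2 also cover the remaining edges of $\mathcal G^\sharp$. An $\mathcal L_3$-abstraction is an $\mathcal L_2$-abstraction, and cross-world validity implies single-world validity. ∎

**Proof of Proposition 1.** An interior vertex of a directed or confounding $\Lambda$-path matches one of the three rules. The added edge bypasses that vertex and leaves a shorter path of the same type. Repeating this gives $\mathcal G^\flat\subseteq\mathcal G^\dagger$. Only rule 1 adds directed edges, and the directed edges of $\mathcal G^\flat$ are closed under it. This proves part 1.

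In the chain, rule 1 gives $X_1\to X_i$ for all $i\ge2$, and rule 3 at $X_1$ gives the stated edges. A chain has no confounding path. This proves part 2.

For $Z\to X\to Y$, the graph $\mathcal G^\dagger$ has no bidirected edge, while $\mathcal G^\sharp$ contains $X\leftrightarrow Y$. Part 3 follows from the necessity part of Thm. 2. ∎

For the next lemma, $\mathcal G^\flat(\Lambda')$ denotes the graph of Def. 4 built from $\Lambda'$ in place of $\Lambda$.

**Lemma 3 (Realization).** *Let $\Lambda'\subseteq\Lambda$. Let $\mathcal M$ be an SCM of the form in Fact 1 over a subgraph of $\mathcal G^\flat(\Lambda')$. Then $\mathcal M$ is an $\mathcal L_3$-abstraction of a pair in $\Omega(\mathcal G,\Lambda)$ in which $\tau_A$ is the identity for all $A\notin\Lambda'$. For a fixed subgraph, $\tau$ depends only on the domains of $\mathcal M$.*

*Proof.* Put the private noise of $A$ into $U_A$. For each bidirected edge, choose a confounding $\Lambda'$-path. Give the latent variable of the edge to the fork of that path, or to both ends of its bidirected edge.

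The low-level value of $A\notin\Lambda'$ is just its label. The value of $A\in\Lambda'$ is its label together with a *record*, which stores $U_A$ and the low-level values of all parents of $A$ in $\mathcal G$. By unpacking records, each vertex can read the labels of its parents in $\mathcal M$ and all its latent variables. Let it compute its label by its equation in $\mathcal M$.

Every $\pi_A$ is the identity, so $\Lambda$ is a leak cover. Translate an intervention by overwriting labels and keeping records. The labels then solve the equations of $\mathcal M$ under every intervention. ∎

**Proof of Theorem 3.** Unless stated otherwise, edges refer to $\mathcal G^\flat$.

*Part 1.* We check that the computation of Tian and Pearl needs only single-world validity. Put
$$Q[\mathbf K](h)=P\big(W_A(h)=h_A\text{ for all }A\in\mathbf K\big).$$
By (1), $Q[\mathbf V]$ is the label distribution, and $Q[\mathbf V\setminus\mathbf X]$ is the distribution under $do(h_{\mathbf X})$. Also $Q[\mathbf K]\ge Q[\mathbf V]>0$.

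If $A\in\mathbf K$ has no child in $\mathbf K$, exclusion gives $\sum_{h_A}Q[\mathbf K]=Q[\mathbf K\setminus\{A\}]$. So $Q[\mathbf K]$ determines $Q$ on every ancestrally closed subset of $\mathcal G^\flat[\mathbf K]$. By independence, $Q$ factorizes over districts. Hence
$$P(\mathbf y\mid do(\mathbf x))=\sum_{h_{\mathbf D\setminus\mathbf Y}}\ \prod_{\mathbf S\text{ a district of }\mathcal G^\flat[\mathbf D]}Q[\mathbf S].$$

Order $\mathbf K$ topologically as $A_1,A_2,\dots$, and let $\mathbf K_i=\{A_1,\dots,A_i\}$. For a district $\mathbf J$ of $\mathcal G^\flat[\mathbf K]$ we have $Q[\mathbf K_i]=Q[\mathbf K_i\cap\mathbf J]\,Q[\mathbf K_i\setminus\mathbf J]$. Therefore
$$Q[\mathbf J]=\prod_{A_i\in\mathbf J}Q[\mathbf K_i]/Q[\mathbf K_{i-1}].$$

To compute $Q[\mathbf S]$, start from $\mathbf V$. Pass alternately to the ancestors of $\mathbf S$ and to the district containing $\mathbf S$, each time within the current set. The process stops at $\mathbf S$, since any larger stopping set would form a hedge.

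*Part 2.* Take the two models of Fact 1 for $\mathcal G^\flat$, pad their exogenous domains so that they agree, and apply Lemma 3 with $\Lambda'=\Lambda$. Each response array is a function of its vertex's own noise and latent variables, so $\mathcal G^\flat$ is cross-world valid for both.

*Part 3.* We first show that it suffices to find a set $\mathbf V'\supseteq\mathbf Y$ such that, with $\mathbf X'=\mathbf X\cap\mathbf V'$,
$$P(\mathbf y\mid do(\mathbf x'))\text{ is not ID in }\mathcal G^\flat(\Lambda\setminus\mathbf X')[\mathbf V'].\tag{4}$$

Given (4), Fact 1 provides two models on $\mathbf V'$ whose effects differ by some $\gamma>0$. Add the remaining vertices to both as independent, nondegenerate bits that are all $0$ with probability at least $1-\gamma/3$. Realize both models by Lemma 3 with $\Lambda'=\Lambda\setminus\mathbf X'$.

The map $\tau$ is the identity on $\mathbf X'$, so $do(\mathbf x')$ has only one translation. Hence $H^{\mathbf x'}$ has the same law in every $\mathcal L_2$-abstraction as in the realized model. Extend $\mathbf x'$ by zeros to $\mathbf x$. By (1), $H^{\mathbf x}=H^{\mathbf x'}$ whenever $H^{\mathbf x'}$ vanishes outside $\mathbf V'$. So in every $\mathcal L_2$-abstraction, $P(\mathbf y\mid do(\mathbf x))$ is within $\gamma/3$ of the corresponding effect from Fact 1. The two ranges are disjoint, as required.

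It remains to establish (4). A *spouse* of a vertex is a neighbour along a bidirected edge.

*Case A: some $X\in\mathbf X\cap\Lambda$ has a child $C\in\mathbf D$ that is also its spouse.* Take $\mathbf V'=\mathbf D\cup\{X\}$. Both edges between $X$ and $C$ survive the removal of $X$ from $\Lambda$, because $X$ is an endpoint of their paths. A directed path from $C$ to $\mathbf Y$ in $\mathbf D$ also survives, because it arises from descendants of $C$, and $X$ is not one of them. So $C$ lies in the new ancestor set. Its district there, together with $X$, forms a hedge.

*Case B: there is no such $X$.* Choose a hedge $\mathbf S\subsetneq\mathbf E$ with $\mathbf E$ minimal. We claim that
$$\text{no vertex of }\Lambda\setminus\mathbf S\text{ has both a child and a spouse in }\mathbf S.\tag{5}$$
Such a vertex outside $\mathbf X$ would lie in $\mathbf D$, and hence in $\mathbf S$. Such a vertex in $\mathbf X$ would give Case A or make the effect exceptional. This proves (5).

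Suppose that $\mathbf E\setminus\mathbf S$ meets $\Lambda$, and let $T$ be the topologically last vertex of the intersection. By (5), $\mathbf E\ne\mathbf S\cup\{T\}$. We show that $\mathbf E\setminus\{T\}$ still forms a hedge with $\mathbf S$. Directed paths can bypass $T$, because $T\in\Lambda$. It remains to check bidirected connectivity.

The vertex $T$ has a child in $\mathbf E$. Cutting the underlying $\Lambda$-path at its first return to $\mathbf E$, we get a child $C\in\mathbf E$ and a directed $\Lambda$-path $p$ from $T$ to $C$ whose interior avoids $\mathbf E$. Let $A\in\mathbf E\setminus\{C\}$ be a spouse of $T$, joined to it by a confounding $\Lambda$-path $q$.

Suppose $C$ lies on $q$. Then $C\in\Lambda$, so $C\in\mathbf S$ by the choice of $T$. As a proper descendant of $T$, the vertex $C$ lies on the branch of $A$ and is not the fork. The part of $q$ between $C$ and $T$ then makes $C$ a spouse of $T$, contradicting (5).

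So $q$ avoids $C$. The branch of $A$ lies in $R_{\{A,C\}}(A)$. The branch of $T$, followed by $p$, lies in $R_{\{A,C\}}(C)$. By Lemma 1, $A\leftrightarrow C$. Thus every spouse of $T$ in $\mathbf E$ is $C$ or a spouse of $C$, and $\mathbf E\setminus\{T\}$ is a single district. This contradicts minimality.

Hence $\mathbf E\setminus\mathbf S$ avoids $\Lambda$, while $\mathbf S$ avoids $\mathbf X$. The hedge therefore lies in $\mathbf V'=\mathbf V\setminus(\mathbf X\cap\Lambda)$. For this choice, $\Lambda\setminus\mathbf X'=\Lambda$ and the set $\mathbf D$ is unchanged, so (4) holds. ∎

## B Additional Examples

**Example 4 (AIC violators alone are not enough).** Take $Z\to A\to B\to Y$ with independent fair bits $Z,U_A,U_B$. Let $A=(U_A,Z)$, $B=(U_B,A_2)$ and $Y=B_2$, where the subscript $2$ denotes the second coordinate. Label $A$ and $B$ by their first coordinates.

The label of $B$ ignores $A$, so $B$ is the only AIC violator. Applying XB's rules at $B$ alone adds only $A\to Y$. The resulting graph implies that $Y$ is independent of $Z$ given the labels of $A$ and $B$. This is false, since $Y=Z$ and both labels are independent of $Z$. Every leak cover contains $\{A,B\}$ and supplies the missing edge $Z\to Y$. ∎

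**Example 5 (The exception in Thm. 3 is needed).** Take $Z\leftrightarrow X\to Y$ with $\Lambda=\{X\}$. The effect $P(z,y\mid do(x))$ is exceptional, and the hedge $\{Z,Y\}\subsetneq\{Z,X,Y\}$ shows that it is not ID in $\mathcal G^\flat$. Under the balanced translation, units with label $x$ are unchanged, and the others receive an independent spare. Therefore
$$P(z,y\mid do(x))=P(z,x,y)+\big(P(z)-P(z,x)\big)P(y\mid x),$$
which is a function of the label distribution. ∎

## C Extended Discussion

### C.1 Related Works

The closest work is XB. We take from it the problem, the use of soft translations, and the idea of enlarging the C-DAG. The ambiguity of coarse interventions was analysed earlier by Spirtes and Scheines (2004).

Both ingredients of the balanced translation have precedents. Drawing a version of treatment from its conditional distribution appears in VanderWeele and Hernán (2013), in Pearl's (2017) disjunctive actions, and in the representative interventions of Young et al. (2019). Haghighat and Janzing (2026) use such draws for approximate abstractions. Leaving compliant units untouched is the principle of the threshold interventions studied by Young et al. (2014).

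Zhu et al. (2024) observed that high-level confounding depends on how an intervention is realized, and that realizations following the observational distribution keep an unconfounded cause-effect pair unconfounded. Lemma 2 is a version of that observation. Our contribution is the recursive choice of spares for arbitrary confounded graphs, the exact graphs it attains, and the matching lower bounds over all translations.

The single-world and cross-world distinction follows Richardson and Robins (2013). Our reading of bidirected edges follows Richardson (2003) and Zhao (2025). For each pair $A,B$, the edges of $\mathcal G^\flat$ between them are those of the latent projection (Verma and Pearl, 1990) that hides $\Lambda\setminus\{A,B\}$. Passing information through hidden records, as in Lemma 3, is a standard device for marginal models (Evans, 2016).

### C.2 Limitations

Different translations define different policies. Thm. 3 identifies the effect of the balanced policy, and an analyst committed to another policy needs a separate analysis. Carrying out the balanced policy requires the laws of the spares, which may not be identifiable from low-level data even when the high-level effect is.

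Optimality is relative to knowing only $\mathcal G$ and $\Lambda$, so a particular model may admit a smaller graph. Validity refers to the exclusions and independences of Def. 3. We do not claim inequality constraints that require a representation by independent latent variables.

Two problems remain open. We do not classify the exceptional effects that some translation makes identifiable. We also do not characterize what more can be identified when the low-level values are observed along with their labels.
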